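# Log-concave field priors on the noise function constrain at least half of the affine diffeomorphic modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a $d$-dimensional representation of a signal is measured through an unknown noise function, the data cannot fix the $d(d+1)$ parameters of an affine transformation of that representation. Kinney and Atwal called such directions diffeomorphic modes. They argued that averaging the likelihood over a prior on noise functions leaves error bars along these modes that stop shrinking as the sample size $N$ grows. We determine how much of this picture holds for priors defined by a continuous, nondegenerate, log-concave random field. This class includes every continuous Gaussian process with a strictly positive definite kernel. For data generated from any such prior, the marginal likelihood ratio diverges for almost every small displacement along each affine mode outside a subspace of dimension at most $d(d+1)/2$. This dimension is attained. For scalar representations, Gaussian measurement errors and mean-square Hölder fields, we also find the least possible growth exponent. If the prior's covariance eigenvalues decay as $n^{-q}$, the expected log ratio is at least $N^{1/q-o(1)}$ along a sequence of sample sizes, in all directions but at most one. Neither result assumes stationarity.

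## 1 Introduction

Many experiments in neuroscience and molecular biology have the form

$$\underset{\text{signal}}{S}\ \xrightarrow{\ \text{filter }\theta\ }\ \underset{\text{representation}}{R}\ \xrightarrow{\ \text{noise function }\pi(M|R)\ }\ \underset{\text{measurement}}{M}.$$

The goal is to learn $\theta$ from $N$ pairs $(S_n,M_n)$ without knowing $\pi$. An invertible transformation of $R$ can always be absorbed into $\pi$, so some directions in the space of filters cannot be learned. Kinney and Atwal (2014) named these *diffeomorphic modes*. A linear filter with free weights and offsets and a $d$-dimensional output has $d(d+1)$ affine modes.

Likelihood with a fixed noise function reports tight error bars along these modes, although the data say nothing about them. One proposed remedy is to average the likelihood over a prior $p(\pi)$ (Kinney et al., 2007). Kinney and Atwal write the resulting per-datum log marginal likelihood as

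$$L_m(\theta)=I(\theta)-\Delta(\theta)-H[M].$$

Here $I$ is the mutual information between $R$ and $M$, and only $\Delta$ varies along diffeomorphic modes. From a finite-dimensional saddle-point calculation they conclude that this variation has order $1/N$, so that the constraints on these modes remain bounded (their Fig. 4C). For infinite-dimensional priors they suggest a field theory like that of Bialek et al. (1996), and note that $\Delta$ may then decay differently. This raises the question of whether a well-chosen field theory can keep the constraints bounded.

For particular priors, answers are available from spatial statistics. One realization of a Matérn field with known covariance parameters determines a linear deformation of its argument up to an orthogonal map (Anderes, 2010; see also Zhang, 2004, and Anderes and Chatterjee, 2009). Rates under measurement noise have been obtained for diffusions and Matérn fields (Gloter and Jacod, 2001; Tang et al., 2021). These arguments use the specific local form of the covariance, so they do not exclude a better prior. There are also known obstructions to exact invariance, both for Gaussian fields (Afgoustidis, 2016) and for learning rules (Holy and Nemenman, 2002). Bounded constraints require much less than invariance, since it is enough for the prior and its transforms to be mutually absolutely continuous.

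We first prove that every log-concave field prior constrains at least half of the affine modes. Under additional assumptions, we then prove a sharp lower bound on the exponent with which these constraints grow. To our knowledge both statements are new even for general Gaussian priors. The proofs follow the entropy of the field as its argument is contracted. They use two results from convex geometry: the concentration of information (Bobkov and Madiman, 2011; Fradelizi et al., 2016) and the solution of Bourgain's slicing problem (Klartag and Lehec, 2024).

Throughout, a *mode* is an affine vector field $v(R)=AR+b$ on $\mathbb R^d$, and $e^{tv}$ is its flow. Modes and affine maps are treated as $(d+1)\times(d+1)$ matrices, with a fixed norm. Differential entropy is written $h$, and equals $-\infty$ for a law supported on a hyperplane. The Fourier transform is $\hat\psi(k)=\int e^{-iku}\psi(u)\,du$. Constants $c,C$ may change from line to line.

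## 2 Marginal likelihood and log-concave priors

Signals are independent and identically distributed. We fix a filter $\theta^*$, put $R_n=\theta^*(S_n)$, and assume that the support of $R_n$ contains an open ball $B\subset\mathbb R^d$. Nothing else about $\theta^*$ is needed.

Measurements take values in a finite set or a Euclidean space. Noise functions $\pi(M|R)$ are positive densities with respect to a fixed measure. They are jointly measurable in $(\pi,M,R)$ and weakly continuous in $R$. The prior is a probability distribution on noise functions that does not depend on the filter.

**Definition.** The prior is a *log-concave field prior* if there is a real Borel functional $\tau$ of distributions of $M$ such that the field

$$f(R)=\tau\big(\pi(\cdot|R)\big),\qquad R\in\mathbb R^d,$$

is continuous, and $(f(x_1),\dots,f(x_n))$ has a log-concave density on $\mathbb R^n$ for all distinct $x_1,\dots,x_n$.

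For example, $f$ may be the mean measurement, the log odds of a spike, or the log odds of two sorting bins. Every continuous Gaussian process with a strictly positive definite kernel qualifies. So do nondegenerate, locally uniformly convergent series of continuous functions with independent Laplace or uniform coefficients.

For an invertible affine map $g$, let $P_g$ be the law of the whole data sequence when $\pi$ is drawn from the prior and the filter is $g\theta^*$. We study

$$\Lambda_N(g)=N\big[L_m(\theta^*)-L_m(g\theta^*)\big],$$

the log likelihood ratio of $P_{\rm id}$ to $P_g$ on the first $N$ observations. In the notation above, this is $N[\Delta(g\theta^*)-\Delta(\theta^*)]$. Probabilities and expectations involving $\Lambda_N$ are taken under $P_{\rm id}$. In particular, $D_N(g)=\mathbb E\Lambda_N(g)$ is a Kullback–Leibler divergence.

## 3 The number of unconstrained modes

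**Theorem 1.** *There is a $\delta>0$, depending only on $B$, with the following property. For every log-concave field prior there is a linear space $\mathfrak g$ of modes, with*

$$\dim\mathfrak g\le \frac{d(d+1)}2,$$

*such that for every mode $v\notin\mathfrak g$ and almost every $t$ with $\|tv\|<\delta$,*

$$\Lambda_N(e^{tv})\to+\infty\quad\text{almost surely}.$$

The bound is attained in every dimension. If $M$ is $f(R)$ plus Gaussian noise, and $f$ is a stationary isotropic Gaussian field, then $\Lambda_N(g)=0$ for every rigid motion $g$. Rigid motions account for $d(d+1)/2$ modes.

The proof has three parts.

1. If $\Lambda_N(g)$ does not diverge, then applying $g$ changes the entropy of any $n$ linear statistics of the field by only $O(\sqrt n)$ (Appendices A and C).
2. On a line, this cannot hold for both shifts and contractions (Appendix B). Together they force a power-law decay of fluctuations at small scales. Each contraction then removes, on average, entropy proportional to $n$.
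3. A Lie algebra of more than $d(d+1)/2$ modes contains two that act as a shift and a contraction along some curve (Appendix C).

### 3.1 The constraints come from the prior

The experiment with filter $g\theta^*$ and noise function $\pi(M|g^{-1}R)$ produces the same data as the experiment $(\theta^*,\pi)$. Suppose $\Lambda_N(g)\to\infty$. Then, for prior-almost every $\pi$, marginal likelihood rejects the correct filter of the former experiment by an unbounded factor.

The prior also decides which modes are spared. Let $d=1$ and $R_n\in[1,2]$, and let $f_0$ be a stationary Gaussian field. Taking the mean measurement to be $f_0(R)$ spares the additive mode. Taking it to be $f_0(\log R)$ near $[1,2]$ spares the multiplicative mode. By Theorem 1, no log-concave field prior spares both.

### 3.2 Both parts of the definition are needed

Again let $M$ be $f(R)$ plus Gaussian noise.

Suppose first that $f$ is a nondegenerate Gaussian element of the space of polynomials of degree at most $k$. This prior is log-concave, but its values at many points have no joint density. The laws of $f$ and $f\circ g$ are equivalent, so every $\Lambda_N(g)$ has a finite limit.

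Suppose instead that $f=f_0\circ\gamma$. Here $f_0$ is a Gaussian field with a strictly positive definite kernel, and $\gamma$ is an independent random affine map with a positive density with respect to Haar measure. The joint densities now exist, but log-concavity is lost. The laws of $\gamma$ and $\gamma g$ are equivalent, so again every $\Lambda_N(g)$ has a finite limit.

## 4 The strength of the constraints

A slow divergence might be harmless in practice. To quantify it, we specialize to the following setting.

- $d=1$ and $M=f(R)+\sigma Z$, with $Z$ standard normal and $\sigma>0$ fixed.
- $R_n$ has a density that is bounded below on $B$. We choose units so that $B=(-3,3)$.
- $f$ is a log-concave field as in Section 2, and $\mathbb E|f(x)-f(y)|^2\le C|x-y|^{2\alpha}$ on $B$ for some $\alpha>0$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $f$ on $L^2[-1,1]$, and put

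$$q=\liminf_{n\to\infty}\frac{\log(1/\lambda_n)}{\log n}.$$

**Theorem 2.** *In this setting, suppose $q<\infty$. There is a space of modes of dimension at most one such that, for every mode $v$ outside it and almost every $t$ with $\|tv\|<\delta$,*

$$\limsup_{N\to\infty}\frac{\log D_N(e^{tv})}{\log N}\ \ge\ \frac1q .$$

*For every $q>1$ there is an example in this setting, with a Gaussian prior, in which $D_N(g)=O(N^{1/q})$ for each $g$.*

The lower bound is proved in Appendix D, and the example is given in Appendix E.

When $\lambda_n\asymp n^{-q}$, about $N^{1/q}$ eigenvalues lie above the noise level $1/N$. The evidence produced along a diffeomorphic mode therefore has at least the growth exponent of the number of noise-function parameters that the data resolve. Brownian-type priors, which penalize $\int (f')^2$, have $q=2$. For these the exponent is at least $1/2$.

## 5 Discussion

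The vanishing of $\Delta$ makes marginal likelihood and mutual information agree per datum. Error bars, however, depend on $N\Delta$. For log-concave field priors, $N\Delta$ varies without bound along at least half of the affine modes. Changing the kernel, giving up stationarity, or replacing Gaussian coefficients by other log-concave ones cannot prevent this.

Two remedies remain. One can use mutual information itself, as Kinney and Atwal recommend. One can also leave the log-concave class by mixing over the affine group, as in Section 3.2.

Our results concern marginal likelihood ratios, and we do not claim a posterior contraction rate. Theorem 2 is a statement in expectation, along a sequence of sample sizes, for scalar representations. We leave open its extension to $d>1$, and the number of modes that can be recovered with a given number of hyperparameters.

## Appendix A: overlap and entropy

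We use three known facts about log-concave laws.

**(F1)** (Borell, 1974.) Log-concavity is preserved by products, linear maps and weak limits. A log-concave law on $\mathbb R^n$ either has a log-concave density or is supported on a hyperplane. Almost surely finite measurable seminorms of log-concave vectors have all moments. Consequently, finitely many integrals of $f$ against compactly supported signed measures are jointly log-concave, and $\mathbb E\sup f^2<\infty$ on compact sets.

**(F2)** (Fradelizi et al., 2016, Corollary 4.4.) If $X$ has a log-concave density $p$ on $\mathbb R^n$, then for a universal $c>0$,

$$\Pr\big(|\log p(X)+h(X)|>u\big)\le 2e^{-c\min(u^2/n,\,u)}.$$

**(F3)** (Klartag and Lehec, 2024, Eq. 6.) For such $X$ and a universal $C$,

$$\big|h(X)-\tfrac12\log\det\operatorname{Cov}X\big|\le Cn.$$

The *overlap* of two laws is $\omega=\int\min(dP,dP')$. Applying the same map to both cannot decrease it. It satisfies $\omega\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Bretagnolle and Huber, 1979).

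**Lemma A.** *Let $X,X'$ be log-concave in $\mathbb R^n$ with overlap $\omega>0$, and put $\ell=\log(8/\omega)$. Either both entropies are $-\infty$, or*

$$|h(X)-h(X')|\le C\big(\sqrt{n\ell}+\ell\big).$$

*Proof.* If exactly one law had a density, the overlap would be zero. So let the densities be $p,p'$, with entropies $h,h'$. By (F2) there is a $u\le C(\sqrt{n\ell}+\ell)$ for which the sets

$$W=\{|\log p+h|\le u\},\qquad W'=\{|\log p'+h'|\le u\}$$

have probability at least $1-\omega/4$ under their respective laws. The volume of $W$ is at most $e^{h+u}$, and $p'\le e^{-h'+u}$ on $W'$. Hence

$$\omega/2\le\int_{W\cap W'}\min(p,p')\le e^{h-h'+2u}.$$

Exchanging the two laws completes the proof. ∎

Below, a bound on a difference of entropies is understood to hold when both are $-\infty$.

## Appendix B: shifts and contractions

For a field $F$ and a tuple $\Phi=(\phi_1,\dots,\phi_n)$ of finite signed measures, write $h(\Phi)$ for the entropy of $(\int F\,d\phi_i)_{i\le n}$. Write $g\Phi$ for the tuple of push-forwards under $g$. Let $g_{t,a}(u)=a+e^{-t}u$. The push-forward of a function $\psi$ under this map satisfies

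$$\psi_{t,a}(u)=e^t\psi\big(e^t(u-a)\big),\qquad \hat\psi_{t,a}(k)=e^{-ika}\hat\psi(e^{-t}k).$$

We also put

$$Q(\psi)=\operatorname{Var}\int F\psi,\qquad \|\psi\|_s^2=\int|\hat\psi(k)|^2|k|^{-2s}\,dk .$$

**Lemma B.** *Let $F$ be a continuous field on $[-2,2]$ whose values at distinct points have log-concave joint densities. There is no $K$ such that*

$$|h(g_{t,a}\Phi)-h(\Phi)|\le K(1+t)\sqrt n \tag{1}$$

*for all $n$, all $n$-tuples $\Phi$ supported in $[-1,1]$, all $t\ge0$ and all $|a|\le1$.*

*Proof.* Suppose (1) holds. Let $\mathcal T$ be the space of real smooth functions with compact support in $(-1,1)$ and integral zero, equipped with the norm $\|\cdot\|_{1/2}$. Applying (1) to a pure shift with $n=1$, and then (F3), gives

$$Q(\psi_{t,0})\le C\,Q(\psi_{t,a})\qquad(\psi\in\mathcal T,\ t\ge0,\ |a|\le1). \tag{2}$$

*Step 1: variance is integrable over scales.* Let $G=(F-\mathbb EF)\mathbf 1_{[-2,2]}$. Averaging (2) over $a$ and using Plancherel's theorem,

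$$Q(\psi_{t,0})\le C\,\mathbb E\int|\hat G(k)|^2|\hat\psi(e^{-t}k)|^2\,dk .$$

For $k\ne0$ we have $\int_0^\infty|\hat\psi(e^{-t}k)|^2dt\le\|\psi\|_{1/2}^2$, as in Calderón's identity for the wavelet transform. Since $\mathbb E\int G^2<\infty$,

$$\int_0^\infty Q(\psi_{t,0})\,dt\le C\|\psi\|_{1/2}^2. \tag{3}$$

*Step 2: eigenvalues decay.* Let $\Psi$ be an orthonormal $n$-tuple in $\mathcal T$. By (3), for some $t\in[0,\sqrt n]$ the average variance of the members of $g_{t,0}\Psi$ is at most $C/\sqrt n$. By (1), (F3) and the inequality of arithmetic and geometric means,

$$h(\Psi)\le h(g_{t,0}\Psi)+2Kn\le-\tfrac n4\log n+Cn .$$

By (F3) again, the eigenvalues of $Q$ on the span of $\Psi$ have geometric mean at most $C/\sqrt n$.

Now let $V\subset\mathcal T$ have dimension $m$, and apply this to the top $n$ eigenvectors of $Q|_V$. The $n$th eigenvalue is at most $C/\sqrt n$, and therefore

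$$\operatorname{tr}Q|_V\le C\sqrt m. \tag{4}$$

*Step 3: variance decays exponentially in $t$.* Fix $\psi\in\mathcal T$ and $t\ge\log2$. Put $m=\lfloor e^t/2\rfloor$ and $\chi_j=\psi_{t,je^{-t}}\in\mathcal T$ for $1\le j\le m$. Then

$$\Big\|\sum_jc_j\chi_j\Big\|_{1/2}^2=\int\Big|\sum_jc_je^{-ijk}\Big|^2\frac{|\hat\psi(k)|^2}{|k|}\,dk\le C_\psi\sum_jc_j^2,$$

because the $2\pi$-periodization of $|\hat\psi(k)|^2/|k|$ is bounded. Thus $\sum_j\chi_j\otimes\chi_j\le C_\psi I$ on the span of the $\chi_j$, and (4) gives $\sum_jQ(\chi_j)\le C_\psi\sqrt m$. By (2),

$$Q(\psi_{t,0})\le C_\psi m^{-1/2}\le C_\psi e^{-t/2}. \tag{5}$$

*Step 4: the field is degenerate.* Let $\Psi$ be any $n$-tuple in $\mathcal T$. By (1) and (5),

$$h(\Psi)\le C_\Psi-\frac{nt}4+K(1+t)\sqrt n .$$

If $n>16K^2$, letting $t\to\infty$ gives $h(\Psi)=-\infty$.

Take distinct points $u_0,\dots,u_n\in(-1,1)$, and let the members of $\Psi$ be smooth approximations to $\delta_{u_i}-\delta_{u_0}$. By dominated convergence, their covariance matrix tends to that of $(F(u_i)-F(u_0))_{i\le n}$, which is nonsingular. A close enough approximation therefore has finite entropy, a contradiction. ∎

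## Appendix C: counting modes

Put $\nu=d(d+1)$ and $k_0=2\nu(2\nu+1)$. Let $B'$ be the closed ball concentric with $B$ and of two thirds its radius. Choose $\delta$ so that every product of at most $k_0$ maps $e^v$ with $\|v\|<\delta$ sends $B'$ into $B$.

The next lemma combines Steinhaus's theorem with the standard argument for Chow's theorem.

**Lemma C.** *Let modes $v_1,\dots,v_k$ generate the Lie algebra $\mathfrak g$, and let $E_1,\dots,E_k\subset\mathbb R$ have positive measure. Call $e^{\pm tv_j}$, with $t\in E_j$, a step. For all sufficiently small $w\in\mathfrak g$, the map $e^w$ is a product of at most $k_0$ steps.*

*Proof.* Each set $E_j-E_j$ contains a neighborhood of zero. So for small $t$, the map $e^{tv_j}$ is a product of two steps. Call these maps letters.

Let $V_l\subset\mathfrak g$ be spanned by the modes $uv_ju^{-1}$, where $u$ is a word of at most $l$ letters. For some $l\le\nu$ we have $V_{l+1}=V_l$. This space is invariant under conjugation by letters, and hence under each $[v_j,\cdot\,]$. It therefore equals $\mathfrak g$.

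Choose a basis $u_iv_{j_i}u_i^{-1}$ from its spanning set. By the inverse function theorem, the products $\prod_iu_ie^{t_iv_{j_i}}u_i^{-1}$ with small $t_i$ cover a neighborhood of the identity in the connected Lie group of $\mathfrak g$. Each has at most $\nu(2\nu+1)$ letters. ∎

**Proof of Theorem 1.** Let $\omega(g)$ be the overlap of $P_{\rm id}$ and $P_g$. It is the decreasing limit of the overlaps at finite $N$, so it is measurable in $g$. The martingale $e^{-\Lambda_N(g)}$ converges almost surely to the density of the absolutely continuous part of $P_g$. Thus $\omega(g)=0$ implies $\Lambda_N(g)\to\infty$.

Call $v$ *soft* if $\{t:\|tv\|<\delta,\ \omega(e^{tv})>0\}$ has positive measure. Let $\mathfrak g$ be the Lie algebra generated by the soft modes. It remains to bound its dimension. Choose soft generators $v_1,\dots,v_k$, a number $\omega_0>0$, and sets $E_j$ of positive measure on which $\|tv_j\|<\delta$ and $\omega(e^{tv_j})\ge\omega_0$.

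*Step 1: entropy changes slowly.* Under $P_g$ the data determine $f\circ g$ on $B$, by a measurable rule that does not involve $g$. To see this, fix $x\in B$ and take the empirical law of those $M_n$ for which $|R_n-x|<1/j$. Letting $N\to\infty$ and then $j\to\infty$ gives $\pi(\cdot|gx)$ almost surely. Apply $\tau$ for a countable dense set of $x$, and extend by continuity.

It follows that, for $\Phi$ compactly supported in $B$, the integrals of $f$ against $\Phi$ and against $g\Phi$ have overlap at least $\omega(g)$. By Lemma A, a step changes $h(\Phi)$ by at most $C\sqrt n$, provided that the tuple and its image are both supported in $B$. Lemma C and the choice of $\delta$ now give

$$|h(e^w\Phi)-h(\Phi)|\le C\sqrt n \tag{6}$$

for all small $w\in\mathfrak g$ and all $n$-tuples $\Phi$ supported in $B'$.

*Step 2: a large algebra contains a shift and a contraction.* Suppose $\dim\mathfrak g>d(d+1)/2$. Among interior points $x$ of $B'$, choose one maximizing the dimension of $\mathfrak g(x)=\{v(x):v\in\mathfrak g\}$, and take it as the origin.

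The modes in $\mathfrak g$ that vanish at the origin form a space of $d\times d$ matrices. Its dimension is at least $\dim\mathfrak g-d>d(d-1)/2$, so it contains a nonzero symmetric matrix $A$. After rescaling $A$, there is a vector $z\ne0$ with $Az=z$.

We claim that $z\in\mathfrak g(0)$. Choose $w_1,\dots,w_r\in\mathfrak g$ whose values at $0$ form a basis of $\mathfrak g(0)$. If the claim were false, the vectors $w_1(\epsilon z),\dots,w_r(\epsilon z)$ and $A(\epsilon z)=\epsilon z$ would be independent for small $\epsilon\ne0$. This contradicts the choice of origin.

Since $A$ is symmetric, $[A,\cdot\,]$ is diagonalizable. It preserves $\mathfrak g$, and $[A,w](0)=Aw(0)$. Take $w\in\mathfrak g$ with $w(0)=z$, and let $Y$ be its component with eigenvalue one. Then $Y\in\mathfrak g$, $[A,Y]=Y$ and $Y(0)=z$. The curve $\gamma(u)=e^{uY}(0)$ has $\gamma'(0)\neq0$ and satisfies

$$e^{aY}\gamma(u)=\gamma(u+a),\qquad e^{-tA}\gamma(u)=\gamma(e^{-t}u).$$

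*Step 3: restriction to the curve.* Rescale $Y$ so that $\gamma$ maps $[-2,2]$ injectively into $B'$, and so that (6) applies to $aY$ for $|a|\le1$. Put $F=f\circ\gamma$. The map $e^{-tA}$ is a product of $O(1+t)$ small contractions, each of which maps $\gamma([-1,1])$ into itself. Repeated use of (6) shows that $F$ satisfies (1). This contradicts Lemma B. ∎

## Appendix D: the growth exponent

Call a mode $v$ *slow* if the inequality of Theorem 2 fails on a set of $t$ of positive measure with $\|tv\|<\delta$. We must show that there are no two linearly independent slow modes.

Suppose $v_1,v_2$ are such modes. Since $D_N$ is nondecreasing in $N$, there are $\kappa\in(0,1/q)$ and sets $E_1,E_2$ of positive measure such that

$$\|tv_j\|<\delta,\qquad D_N(e^{tv_j})\le CN^\kappa\qquad(t\in E_j,\ N\ge1). \tag{7}$$

These two modes span all modes, so Lemma C applies to the whole affine algebra. We will construct $m$ statistics whose entropy falls by order $m\log m$ in $O(\log m)$ steps, which (7) does not allow. We use the notation of Appendix B with $F=f$.

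*Step 1: a weighted spectrum.* Fix $0<s_0<\min(\alpha,1/2)$. Then fix $0<s\le s_0/2$ so small that

$$\kappa\,\big[q+s+s^2+4s(q+1)/s_0\big]<1. \tag{8}$$

Constants below may depend on $s$. For $G=(f-\mathbb Ef)\mathbf 1_{[-2,2]}$, the Hölder assumption gives

$$\mathbb E\int|\hat G|^2|k|^{2s_0}dk=C\iint\frac{\mathbb E|G(x)-G(y)|^2}{|x-y|^{1+2s_0}}\,dx\,dy<\infty,$$

and the same holds with $s$ in place of $s_0$. Hence $Q(\psi)\le C\|\psi\|_{s_0}^2$ for $\psi$ supported in $[-2,2]$. Also, $Q$ has finite trace on the completion of $L^2[-1,1]$ under $\|\cdot\|_s$. On that space write

$$Q(\psi)=\sum_i\mu_i\langle\psi,e_i\rangle_s^2,$$

with $e_i$ orthonormal and $\mu_i$ nonincreasing.

Since $\|\psi\|_s\le C\|\psi\|_0$ on $L^2[-1,1]$, the min–max principle gives $\mu_i\ge c\lambda_i$. Therefore $q_s=\liminf\log(1/\mu_n)/\log n$ lies in $[1,q]$. We let $m\to\infty$ along a sequence on which $\mu:=\mu_{2m}=m^{-q_s+o(1)}$. With $r=\lfloor m/\log m\rfloor$,

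$$\sum_{i>r}\mu_i\le m^{1-q_s+o(1)}=\mu\,m^{1+o(1)}. \tag{9}$$

When $q_s=1$, this follows from the finiteness of the trace.

*Step 2: test functions.* By density, $L^2[-1,1]$ has a $2m$-dimensional subspace on which $Q\ge(\mu/2)\|\cdot\|_s^2$. In it choose $\varphi_1,\dots,\varphi_m$, orthonormal for $\|\cdot\|_s$, whose moments of order less than $m$ vanish.

Let $\rho$ be a smooth probability density supported in $[-1,1]$. Put $\Xi=m^{2(q+1)/s_0}$, $\rho_\Xi(u)=\Xi\rho(\Xi u)$ and $\psi^j=\varphi_j*\rho_\Xi$. These functions are supported in $[-2,2]$. For large $m$,

$$\|\psi^j\|_0^2\le C\Xi^{2s},\qquad \operatorname{Cov}\Big(\int f\psi^j\Big)_{j\le m}\ge\frac\mu4I,\qquad \|\psi^j\|_{s+1/2}^2\le\frac Cm. \tag{10}$$

The first bound follows from $|\hat\rho(k/\Xi)|^2|k|^{2s}\le C\Xi^{2s}$.

The second holds because, for $\varphi$ in the span of the $\varphi_j$,

$$Q(\varphi-\varphi*\rho_\Xi)\le C\|\varphi-\varphi*\rho_\Xi\|_{s_0}^2\le C\Xi^{-2(s_0-s)}\|\varphi\|_s^2=o(\mu)\|\varphi\|_s^2 .$$

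For the third, frequencies $|k|\ge m/12$ contribute at most $12/m$. The vanishing moments give $|\hat\psi^j(k)|\le\|\psi^j\|_{L^1}(2e|k|/m)^m$, so the remaining frequencies contribute an amount exponentially small in $m$.

*Step 3: noisy statistics.* Set

$$\epsilon^2=\mu m^{-s^2},\qquad N_0=\lceil\Xi^{2s}/\epsilon^2\rceil,\qquad T=s\log m.$$

Let $X=(X_1,\dots,X_{N_0})$ consist of independent uniform points in $[-2,2]$, and let $Z_i,Z_j'$ be independent standard normals. For an affine $g$ with $g[-2,2]\subset B$, define $Y_g\in\mathbb R^m$ by

$$Y_g^j=\frac4{N_0}\sum_{i=1}^{N_0}\psi^j(X_i)\big[f(gX_i)+\sigma Z_i\big]+\epsilon Z_j'.$$

Write $Y_g=U_g+V_g+\epsilon Z'$, where $U_g^j=\int\psi^j(u)f(gu)\,du$ and $V_g$ is the sampling error. Let $\Sigma_g=\operatorname{Cov}U_g$ and $\Gamma_g=\operatorname{Cov}(V_g|X)$. By (10),

$$\mathbb E\operatorname{tr}\Gamma_g\le\mathbb E|V_g|^2\le Cm\,\Xi^{2s}/N_0\le Cm\epsilon^2. \tag{11}$$

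Since $U_g$ is independent of $X$,

$$\tfrac12\Sigma_g-\Gamma_g\ \le\ \operatorname{Cov}(Y_g|X)-\epsilon^2I\ \le\ 2\Sigma_g+2\Gamma_g. \tag{12}$$

Given $X$, the vector $Y_g$ is log-concave. Let $J(g)$ be the entropy of $Y_g/\epsilon$ given $X$, averaged over $X$. By (F3),

$$J(g)=\tfrac12\,\mathbb E\log\det\big(\epsilon^{-2}\operatorname{Cov}(Y_g|X)\big)+O(m).$$

*Step 4: the entropy starts high.* By (11), the expected number of eigenvalues of $\Gamma_{\rm id}$ above $\mu/16$ is $o(m)$. On the span of its other eigenvectors, (10) and (12) give $\operatorname{Cov}(Y_{\rm id}|X)\ge\mu/16$. All eigenvalues of this covariance are at least $\epsilon^2$. Therefore

$$J({\rm id})\ge\big(s^2/2-o(1)\big)\,m\log m. \tag{13}$$

*Step 5: some contraction makes it low.* Choose $t$ uniformly in $[T,T+1]$ and $a$ uniformly in $[-\frac12,\frac12]$, and let $g=g_{t,a}$. For large $m$, each $\psi^j_{t,a}$ is supported in $[-1,1]$. Splitting the expansion of $Q$ after $r$ terms gives $\Sigma_g=\Sigma'_g+\Sigma''_g$, where both parts are positive semidefinite and $\Sigma_g'$ has rank at most $r$.

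By Plancherel's theorem in $a$,

$$\begin{aligned}\int_T^{T+1}\!\!\int_{\mathbb R}\langle\psi^j_{t,a},e_i\rangle_s^2\,da\,dt&=2\pi\int_T^{T+1}\!\!\int|\hat\psi^j(e^{-t}k)|^2|\hat e_i(k)|^2|k|^{-4s}\,dk\,dt\\&\le2\pi e^{-2sT}\|\psi^j\|_{s+1/2}^2 .\end{aligned}$$

By (9) and (10), the average of $\operatorname{tr}\Sigma_g''$ is at most $\mu m^{1-2s^2+o(1)}\le m\epsilon^2$. Fix a $g$ with $\operatorname{tr}\Sigma''_g\le m\epsilon^2$.

The quantity $\epsilon^{-2}\operatorname{tr}\Sigma_g\le Cm\Xi^{2s}/\epsilon^2$ is bounded by a power of $m$. For positive semidefinite matrices, $\log\det(I+A_1+A_2)\le\log\det(I+A_1)+\operatorname{tr}A_2$. Combining these facts with (11) and (12),

$$J(g)\le Cr\log m+Cm=O(m). \tag{14}$$

*Step 6: the entropy cannot fall this fast.* Reach $g$ from the identity by $O(T)$ small contractions followed by $O(1)$ small shifts. Each partial product maps $B'=[-2,2]$ into itself. Expanding every factor by Lemma C gives a chain of $O(\log m)$ maps. Each of them sends $[-2,2]$ into $B$ and has slope at least $ce^{-T}$. Consecutive maps are $g'$ and $e^{tv_j}g'$, in one order or the other, with $t\in E_j$.

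Let $p_0>0$ be a lower bound on $B$ for the density $p_R$ of $R_n$. Take $N=\lceil CN_0e^T\rceil$ observations, and retain each one having $R_n\in g'[-2,2]$ with probability $p_0/p_R(R_n)$. For large $C$, at least $N_0$ are retained with probability at least $1/2$. This selection does not involve the measurements.

On that event, consider the first $N_0$ retained pairs $(g'^{-1}R_n,M_n)$. Under $P_{\rm id}$ they have the law of the sample defining $Y_{g'}$. Under $P_{e^{tv_j}}$ they have the law of the sample defining $Y_{e^{tv_j}g'}$. By the chain rule and data processing, the divergence between these two vectors given $X$ has mean at most $2D_N(e^{tv_j})$.

Our choices give $N\le m^{q+s+s^2+4s(q+1)/s_0+o(1)}$, so this mean is $o(m)$ by (7) and (8). Apply Lemma A conditionally on $X$, followed by the Bretagnolle–Huber and Jensen inequalities. Consecutive values of $J$ then differ by $o(m)$, uniformly along the chain. Hence $J({\rm id})-J(g)=o(m\log m)$, contradicting (13) and (14). ∎

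## Appendix E: a prior attaining the exponent

Fix $q>1$. Let $R_n$ be uniform on $B$, and let $f$ be the centered Matérn field with spectral density $(1+k^2)^{-q/2}$. This field satisfies the assumptions of Section 4. Its covariance eigenvalues on any bounded interval have order $n^{-q}$ (Widom, 1963).

Given the $R_n$, let $\mathsf K$ and $\mathsf K_g$ be the covariance matrices of $(f(R_n))_{n\le N}$ and $(f(gR_n))_{n\le N}$. The spectral densities of $f$ and $f\circ g$ agree within a constant factor, so $C^{-1}\mathsf K\le\mathsf K_g\le C\mathsf K$. The eigenvalues $x_i$ of $(\mathsf K_g+\sigma^2I)^{-1}(\mathsf K+\sigma^2I)$ therefore lie in $[C^{-1},C]$. The conditional divergence is

$$\begin{aligned}\tfrac12\sum_i(x_i-1-\log x_i)&\le C\sum_i|x_i-1|\\&\le C\operatorname{tr}\big[(\mathsf K+\mathsf K_g)(\mathsf K_g+\sigma^2I)^{-1}\big]\\&\le C\operatorname{tr}\big[\mathsf K(\mathsf K+\sigma^2I)^{-1}\big].\end{aligned}$$

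Split the Mercer expansion of the kernel on $B$ after $r$ terms. This writes $\mathsf K$ as a matrix of rank at most $r$ plus a positive semidefinite matrix of expected trace $O(Nr^{1-q})$. Thus $D_N(g)\le C(r+Nr^{1-q})$. Taking $r=\lceil N^{1/q}\rceil$ completes the proof of Theorem 2. ∎
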